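# Next-token functional estimation beyond bounded differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the first $n$ terms of a stationary sequence, we want to estimate the expectation of a bounded function of the next term and the observed sample. Nakul, Muthukumar and Pananjady bound the mean squared error of their leave-a-window-out estimator under $\beta$-mixing and a Marton coupling. Their bound is quadratic in the sensitivity of the estimator to one observation. We show that sensitivity which is local in the state space can be charged linearly, with no Marton coupling. A local sensitivity $L/n$ costs $LT/n$ for a Markov or hidden Markov chain with mixing time $T$. For an arbitrary stationary process it costs $n^{-1}\big(L+\sum_k\min\{L,L^2\beta(k)\}\big)$, up to a factor that is bounded when $L$ is polynomially smaller than the effective sample size. We prove matching minimax lower bounds for Markov, finitely dependent, geometrically mixing and polynomially mixing processes. In particular, over Markov chains, the probability that the next token has been seen at most $\zeta$ times has minimax risk of order $(\zeta+1)T/n$. This settles a question of those authors.

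## 1 Introduction

Let $X^{n+1}=(X_1,\dots,X_{n+1})$ be a stationary sequence in a space $\mathcal X$ whose last term is hidden. A *next-token functional* is a number
$$
\theta=\mathbb E\,f(X_{n+1};\mathbf X_{[n]}),
$$
where $f$ is a known bounded function and $\mathbf X_{[n]}$ is the observed sample, viewed as a multiset. Two examples guide this paper.

**Example 1: Rarely seen symbols.** On a countable alphabet, the *count surprise probability* is the chance that $X_{n+1}$ occurs at most $\zeta$ times in the sample.

**Example 2: Distance to the sample.** In a metric space, the *nearest-neighbor tail probability* is the chance that no sample point lies within distance $\delta$ of $X_{n+1}$.

Nakul, Muthukumar and Pananjady [8] introduced the leave-a-window-out estimator for such problems. Suppose that one observation can move this estimator by at most $B_f/n$. For a Markov chain with mixing time $T$, the variance term in their main theorem is then of order $B_f^2T/n$. In Example 1 this is $(\zeta+1)^2T/n$, which is vacuous once $\zeta$ exceeds $\sqrt{n/T}$. They ask whether the dependence on $\zeta$ can be made linear, what happens to Example 2 in high dimension, and whether nearest-neighbor classifiers can be covered. In all three problems an observation can have a large effect, but only on test points near it.

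Several earlier works exploit structure of this kind. For independent data, Rogers and Wagner [11] analyze leave-one-out estimates of the conditional error of local rules. Maurer [7] bounds the variance in Example 2 by a local packing number and shows that no dimension-free rate exists. For Markov chains, Pananjady, Muthukumar and Thangaraj [9] estimate the random stationary mass of rarely seen symbols. Estimating the deterministic number $\theta$ also requires controlling fluctuations around the mean. The closest result of that type is due to Skorski [13], who proves that the missing mass of a Markov chain has variance $O(T/n)$. It corresponds to $\zeta=0$.

### 1.1 Contributions and organization

- **General upper bound.** Theorem 1 relaxes the bounded-differences assumption of [8] by separating a global sensitivity $B$ from a local sensitivity $L$. For Markov chains it replaces $(B+L)^2$ by $B^2+L$. A companion bound holds for every stationary process. The case $L=0$ contains [8, Theorem 1], up to an absolute constant.
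- **Concrete functionals.** We obtain linear dependence on $\zeta$ in Example 1, treat Example 2 in every dimension, and cover $k$-nearest-neighbor classification under a density condition.
- **Matching lower bounds.** Proposition 1 shows that the linear term is necessary. It also shows that geometric $\beta$-mixing costs a logarithmic factor which uniformly mixing Markov chains do not pay.

Section 2 sets up the problem. Section 3 states the main theorem, and Section 4 gives its consequences and the lower bounds. Section 5 proves the theorem, and Section 6 lists open questions. The other proofs are in Appendix A.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf X_I$ for the multiset $\{X_i\}_{i\in I}$. The law of $X_1$ is $\pi$. Spaces are standard Borel, and all sets and functions are measurable. Unless stated otherwise, $C,C_1,C_2,c_0$ and the constants in $\lesssim$ and $\asymp$ are absolute. The *trace* of a word $x\in\mathcal X^n$ on a set $A$ is the word obtained by replacing every entry outside $A$ with a blank symbol. Positions are kept.

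## 2 Background and problem formulation

### 2.1 The functional and the estimator

After an affine rescaling, $f$ takes values in $[0,1]$. For a window length $\tau\in[n]$, the estimator of [8] is
$$
\widehat\theta(\tau)=\frac1n\sum_{i=1}^n f(X_i;\mathbf X_{\mathcal I_i}),\qquad \mathcal I_i=[n]\setminus\{i,\dots,i+\tau-1\}.
$$
Its risk is $\mathrm{MSE}=\mathbb E(\widehat\theta(\tau)-\theta)^2$.

### 2.2 Assumptions on the stochastic process

For random elements $U,V$, let $\beta(U;V)$ be the total variation distance between their joint law and the product of their laws. Equivalently, $\beta(U;V)=\mathbb E\,\mathrm{TV}(\mathrm{Law}(V\mid U),\mathrm{Law}(V))$. Set
$$
\beta(k)=\max_{i\in[n+1-k]}\beta(X_{\le i};X_{\ge i+k})\quad(k\in[n]),\qquad \beta(k)=0\quad(k>n).
$$
This sequence is nonincreasing. The process is *$\ell$-dependent* if $\beta(\ell)=0$.

We call $X$ *hidden Markov with mixing time at most $T$* if $X_t$ is a fixed function of $Y_t$, where $Y$ is a stationary Markov chain whose $T$-step law from every state is within $1/4$ of stationarity in total variation. Ordinary Markov chains are included. For such processes $\beta(k)\le2^{-\lfloor k/T\rfloor}$.

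The theorem of [8] also assumes that $X^n$ is *$(\gamma,s_0)$-Martonizable*: its consecutive blocks of length $s_0$ admit a Marton coupling whose mixing matrix has operator norm at most $\gamma$. We do not assume this, but we let our bound benefit from it. Define
$$
\Lambda=1+\sum_{k\ge1}\beta(k),
$$
and replace $\Lambda$ by $\gamma^2s_0$ if the process is Martonizable and that number is smaller.

## 3 Methodology and general theory

### 3.1 What bounded differences loses

In Example 1 with $\tau=1$, we have $n\widehat\theta=\sum_xN_x\mathbf 1\{N_x\le\zeta+1\}$, where $N_x$ counts the occurrences of $x$. One extra occurrence can move a summand from $\zeta+1$ to $0$. A bounded-differences argument charges this jump to every observation, for a total of order $n(\zeta+1)^2$.

However, each summand lies in $[0,\zeta+1]$, so the variances of the summands add up to at most $n(\zeta+1)$. We will show that the variance of the sum obeys a similar bound, because different summands look at different parts of the state space. The difficulty is that each summand still depends on the whole time axis.

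### 3.2 Assumptions on the functional

Fix $n$ and $\tau$. The first assumption is that of [8].

**Assumption 1 (deletion stability).** $\ \frac1n\sum_{i=1}^n\big|\theta-\mathbb Ef(X_{n+1};\mathbf X_{\mathcal I_i})\big|\le r_f$.

**Assumption 2 (localized bounded differences).** There are a function $g_0:\mathcal X^n\to\mathbb R$ and a countable, possibly empty, family of sets $A_c\subseteq\mathcal X$, weights $w_c>0$ and functions $g_c:\mathcal X^n\to[0,w_c]$ such that:

1. changing one coordinate changes $g_0$ by at most $B$;
2. $g_c(x)$ is a function of the trace of $x$ on $A_c$, and $G:=\sum_cg_c\le n$;
3. $\sum_cw_c\mathbf 1\{z\in A_c\}\le L$ for every $z\in\mathcal X$;
4. $\mathbb E\big(\widehat\theta(\tau)-(g_0+G)(X^n)/n\big)^2\le\rho$.

The decomposition is used only in the analysis, and it may depend on the unknown law. The bounded-differences assumption of [8] is the case of an empty family, with $B=B_f$ and $L=\rho=0$.

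### 3.3 The general upper bound

**Theorem 1.** *Let $X^{n+1}$ be stationary, and suppose Assumptions 1 and 2 hold. Then*
$$
\mathrm{MSE}\le\Big(2\beta(\tau)+\frac\tau n+r_f\Big)^2+C\Big(\frac{B^2\Lambda+V(L)}n+\rho\Big),
$$
*where $V(L)$ may be chosen in either of the following ways.*

*(a) For any $s\in[n]$ and $\varepsilon\in(0,1]$ with $L\le(n/s)^{1-\varepsilon}$,*
$$
V(L)=\varepsilon^{-3}\Big(Ls+L^2\sum_{k\ge s}\beta(k)\Big).
$$

*(b) If $X$ is hidden Markov with mixing time at most $T$, then $V(L)=LT$.*

Theorem 1 is proved in Section 5. Its main content is the term $V(L)$, on which we make three remarks.

First, $g_0+G$ has bounded differences with constant $B+2L$. The argument of [8] would therefore give $(B+2L)^2\gamma^2s_0/n$, and only for Martonizable processes. Theorem 1 gives $(B^2+L)T/n$ for hidden Markov chains and $(B^2+\varepsilon^{-3}L)\ell/n$ for $\ell$-dependent processes.

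Second, if $s$ is the first lag with $L\beta(s)\le1$, the bracket in (a) equals
$$
L+\sum_{k\ge1}\min\{L,\,L^2\beta(k)\}.
$$

Third, $\varepsilon=1/2$ already covers the whole range $L^2s\le n$ in which a quadratic bound is informative. For any $1\le L\le n/(2s)$, one can choose $\varepsilon$ with $\varepsilon^{-3}\lesssim\log^3(n/s)$.

## 4 Consequences for specific functionals

### 4.1 Count surprise and nearest-neighbor tail probabilities

We treat Examples 1 and 2 together. Let $\mathcal X$ be a Polish metric space, let $\delta>0$, and set
$$
f(x;S)=\mathbf 1\{\text{at most }\zeta\text{ points of }S\text{ lie within distance }\delta\text{ of }x\},\qquad\nu=\zeta+1.\tag{1}
$$
Suppose $\mathcal X$ has a countable partition into cells of diameter at most $\delta$ such that every point is within distance $\delta$ of at most $\kappa$ cells. Example 1 has $\kappa=1$, using the discrete metric and $\delta=1/2$. Any norm on $\mathbb R^d$ allows $\kappa\le7^d$.

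**Corollary 1.** *Let $\Lambda_0\ge1+\sum_k\beta(k)$ satisfy $\nu\Lambda_0\le n$, and take $\tau=\lceil\sqrt{n\Lambda_0/\nu}\,\rceil$. For the functional (1),*
$$
\mathrm{MSE}\lesssim\frac{\nu\Lambda_0+V(\kappa\nu)}n .
$$
*For a hidden Markov chain with mixing time at most $T$, the choice $\Lambda_0=2T$ gives $\mathrm{MSE}\lesssim\kappa(\zeta+1)T/n$.*

For an integer $K\ge0$, say that $\mathcal X$ *contains $K$-stars* if it has infinitely many points called hubs, each with $K$ further points called its spokes, with the following property. Among all these points, two distinct ones are within distance $\delta$ exactly when they are a hub and one of its spokes. Let $\mathcal X_K$ be a space consisting only of such points. It has $\kappa=K+1$, and $\mathcal X_0$ is the setting of Example 1.

**Proposition 1 (minimax lower bound).** *Suppose $\mathcal X$ contains $K$-stars. Put $L=(K+1)(\zeta+1)$, and let $T\ge1$ be an integer with $LT\le c_0n$. For the functional (1), every estimator has worst-case mean squared error $\gtrsim LT/n$ over each of these classes:*

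*(i) stationary ergodic finite-state Markov chains with mixing time at most $T$;*

*(ii) stationary $T$-dependent processes with $\beta(1)\le C_1/(K+1)$.*

Part (i) with $K=\zeta=0$ is the rate in [8, Proposition 1]. Our upper and lower bounds match in the following cases.

**Corollary 2.** *On $\mathcal X_K$, with $L=(K+1)(\zeta+1)$ and an integer $T\ge1$, the minimax risk for (1) has the order shown below. It is attained by the leave-a-window-out estimator.*

| Stationary processes | Minimax risk | Scale $s$ |
|---|---|---|
| Markov, mixing time at most $T$ | $LT/n$ | $T$ |
| $T$-dependent | $LT/n$ | $T$ |
| $\beta(k)\le e^{-k/T}$ | $LT\log(L)/n$ | $\lceil T\log L\rceil$ |
| $\beta(k)\le(T/k)^a$, $a>1$ | $L^{1+1/a}\,T/n$ | $\lceil TL^{1/a}\rceil$ |

*The first row assumes $LT\le c_0n$. The others assume $L\le c_0(n/s)^{1-\varepsilon}$, and their constants may depend on $\varepsilon$ and $a$. The last two rows assume that $\zeta=0$ and that $K$ exceeds an absolute constant.*

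The first two rows with $K=0$ answer the question of [8] about $\zeta$. Euclidean $\mathbb R^d$ contains $K$-stars with $K=\lceil e^{d/8}\rceil$. Over Markov chains in $\mathbb R^d$, the minimax risk for large $n$ therefore lies between constant multiples of $e^{d/8}\nu T/n$ and $7^d\nu T/n$.

### 4.2 Classification test error

Let each observation consist of a covariate in $[0,1]^d$ and a label in $\{-1,1\}$. Let $f$ be the zero-one loss of the Euclidean $k$-nearest-neighbor rule. Ties in distance are broken lexicographically, tied votes go to a fixed label, and all points are used if there are fewer than $k$. This rule is not uniformly stable, so [8, Corollary 4] does not apply.

**Corollary 3.** *Suppose the covariate has a marginal density bounded above and below by positive constants. Let $n\ge3$ and $\beta(\tau)\le n^{-2}$. Then, for some $1\le L\lesssim k+\tau\log n$,*
$$
\mathrm{MSE}\lesssim\Big(\frac{k\tau}n\Big)^2+\frac{V(L)}n .
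$$
*The constants depend only on $d$ and the density bounds.*

For a hidden Markov chain one may take $\tau\asymp T\log n$. The second term is then $O\big((k+T\log^2n)T/n\big)$.

## 5 Proof of Theorem 1

By Assumption 2,
$$
\mathrm{MSE}\le(\mathbb E\widehat\theta-\theta)^2+\frac3{n^2}(\operatorname{Var}g_0+\operatorname{Var}G)+3\rho .
$$
We bound the bias, then show that $\operatorname{Var}g_0\lesssim nB^2\Lambda$ and $\operatorname{Var}G\lesssim nV(L)$. By bounded convergence, we may assume that the family of sets $A_c$ is finite.

### 5.1 Bounding the bias

We use the switching argument of [1, 8]. Let $i\le n-\tau$ and $i'=n-i-\tau+2$. Both $f(X_i;\mathbf X_{\mathcal I_i})$ and $f(X_{n+1};\mathbf X_{\mathcal I_{i'}})$ are the same function of two stretches of the process. One stretch has length $i$ and ends at the test point. The other has length $n-i-\tau+1$.

In both cases the stretches are at lag at least $\tau$. Making them independent changes each expectation by at most $\beta(\tau)$, and the resulting expectations agree by stationarity. The map $i\mapsto i'$ is injective, and $\tau$ indices remain. Hence
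$$
|\mathbb E\widehat\theta-\theta|\le2\beta(\tau)+\tau/n+r_f .
$$

### 5.2 Two lemmas and the global part

The first lemma is a martingale approximation in the spirit of Gordin [5]. It allows errors to be measured in $L^1$.

**Lemma 1.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ with $\mathcal F_0$ trivial, let $F$ be bounded and $\mathcal F_m$-measurable, and put $M_j=\mathbb E[F\mid\mathcal F_j]$. Let $H_0,\dots,H_m=F$ be adapted, with $|H_j-H_{j-1}|\le\Theta$. If $M_j-H_{j-1}=S_j+R_j$ for $j\in[m]$, then*
$$
\operatorname{Var}F\le16\sum_j\mathbb ES_j^2+4\Theta\sum_j\mathbb E|R_j| .
$$

*Proof.* Put $P_j=M_j-H_{j-1}$ and $Q_j=M_j-H_j$. Then $Q_{j-1}=\mathbb E[P_j\mid\mathcal F_{j-1}]$, $M_j-M_{j-1}=P_j-Q_{j-1}$ and $Q_m=0$. Therefore
$$
\operatorname{Var}F=\sum_j(\mathbb EP_j^2-\mathbb EQ_{j-1}^2)\le\sum_j\mathbb E(P_j^2-Q_j^2).
$$
With $S_{m+1}=R_{m+1}=0$, let $x=|S_j|+|\mathbb E[S_{j+1}\mid\mathcal F_j]|$ and $y=|R_j|+|\mathbb E[R_{j+1}\mid\mathcal F_j]|$. Since $P_j-Q_j=H_j-H_{j-1}$,
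$$
P_j^2-Q_j^2\le\min\{\Theta,x+y\}\,(x+y)\le4x^2+2\Theta y .
$$
The last step follows by considering $y\le x$ and $y>x$ separately. Sum over $j$ and apply Jensen's inequality. ∎

**Lemma 2.** *Let $U=(U_1,\dots,U_m)$ be random, with an independent copy $U'$. Suppose $\Phi$ is bounded and, for each $i>j$, changes by at most $c_i$ when coordinate $i$ changes. Then*
$$
\mathbb E\big|\mathbb E[\Phi(U)-\Phi(U_{\le j},U'_{>j})\mid U_{\le j}]\big|\le2\sum_{i>j}c_i\,\beta(U_{\le j};U_{\ge i}).
$$

*Proof.* Replace coordinates $j+1,j+2,\dots,m$ by fixed values, in that order. This writes $\Phi(U)$ as a function of $U_{\le j}$ plus a sum of increments. The increment at $i$ is a function of $(U_{\le j},U_{\ge i})$ with values in $[-c_i,c_i]$. Apply the definition of $\beta$ to each increment. ∎

For $g_0$, take $\mathcal F_j=\sigma(X_{\le j})$ and $H_j=\mathbb E[g_0(X_{\le j},X'_{>j})\mid\mathcal F_j]$, where $X'$ is an independent copy. Then $S_j=H_j-H_{j-1}$ is bounded by $B$. By Lemma 2, $R_j=M_j-H_j$ has $\mathbb E|R_j|\le2B\sum_k\beta(k)$. Lemma 1 gives
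$$
\operatorname{Var}g_0\le16nB^2\Big(1+\sum_k\beta(k)\Big).
$$
If the process is Martonizable, Paulin's inequality [10], as applied in [8], states that $\mathbb P(|g_0-\mathbb Eg_0|\ge t)\le2\exp(-2t^2/(\gamma^2s_0nB^2))$. This gives $\operatorname{Var}g_0\le\gamma^2s_0nB^2$. In either case $\operatorname{Var}g_0\lesssim nB^2\Lambda$. For earlier bounds on such functions without uniform mixing, see [2, 6].

### 5.3 The local part for hidden Markov chains

For any filtration, put $M_j^c=\mathbb E[g_c\mid\mathcal F_j]$ and $M_j=\sum_cM_j^c$. Martingale increments are orthogonal, and $\operatorname{Var}g_c\le w_c\mathbb Eg_c$. Hence, for every $k\ge0$,
$$
\sum_{j\ge1}\sum_c\frac{\mathbb E(M^c_{j+k}-M^c_{j-1})^2}{w_c}\le(k+1)\sum_c\frac{\operatorname{Var}g_c}{w_c}\le(k+1)n.\tag{2}
$$
Both parts of the theorem reduce $\operatorname{Var}G$ to (2). For independent variables, bounded overlap underlies Finner's inequality and the read-$k$ inequalities [3, 4]. The block coupling below is the one used by Skorski [13]. We combine it with (2) in place of his deletion estimates.

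Cut the underlying chain $Y_1,Y_2,\dots$ into blocks of length $T$, and let $\mathcal F_j$ be generated by the first $j$ blocks. Fix $j$ and build a second path, denoted by primes. It shares the blocks before $j$, and its block $j$ is a conditionally independent redraw. For each later block, couple the two final states maximally and fill in the interiors from their conditional laws. Once the final states of a block agree, run the two paths together.

Let $\mathcal G_i$ be the joint filtration. Given $\mathcal G_i$ with $i\ge j$, each path continues as the original chain. Let $j+\sigma$, with $\sigma\ge0$, be the first block from $j$ on whose final states agree. Each coupling attempt succeeds with probability at least $1/2$, so $\mathbb P(\sigma=k\mid\mathcal G_j)\le2^{1-k}$.

Let $\mathcal C_k$ be the set of $c$ such that either observed path visits $A_c$ during blocks $j,\dots,j+k$. Its total weight is at most $2(k+1)LT$. On $\{\sigma=k\}$, the two paths have the same trace on $A_c$ for every $c\notin\mathcal C_k$. Since $\{\sigma=k\}$ and $\mathcal C_k$ are $\mathcal G_{j+k}$-measurable,
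$$
M_j-M_j'=\sum_{k\ge0}\xi_{j,k},\qquad 
\xi_{j,k}=\mathbb E\Big[\mathbf 1\{\sigma=k\}\sum_{c\in\mathcal C_k}(M^c_{j+k}-M'^c_{j+k})\,\Big|\,\mathcal G_j\Big].
$$
Apply Cauchy–Schwarz to the conditional expectation and to the sum over $c$. Since $M'^c_{j-1}=M^c_{j-1}$ and the two paths have the same law,
$$
\mathbb E\xi_{j,k}^2\le2^{1-k}\cdot2(k+1)LT\cdot4\sum_c\frac{\mathbb E(M^c_{j+k}-M^c_{j-1})^2}{w_c}.
$$
By (2), $\sum_j\mathbb E\xi_{j,k}^2\le2^{4-k}(k+1)^2LTn$. Finally, $\operatorname{Var}G=\frac12\sum_j\mathbb E(M_j-M_j')^2$. Minkowski's inequality over $k$ gives $\operatorname{Var}G\lesssim nLT$, as required for (b).

### 5.4 The local part for arbitrary processes

A general process has no state at which two paths can merge. We show instead that a long absence from $A_c$ makes $g_c$ nearly insensitive to what happened during that absence. We may assume $L>0$.

**Step 1: Reductions.** Cut $X^n$ into consecutive blocks $Z_1,\dots,Z_m$ of length $2s$, the last possibly shorter. Then $m\le n/s$. Blocks after $m$ are empty, and $\mathcal F_j=\sigma(Z_{\le j})$. Put
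$$
D=2Ls,\qquad p=\sqrt{D/n},\qquad\lambda=4\sqrt p,\qquad r=4+\lceil16/\varepsilon\rceil,\qquad b=\sum_{k\ge1}\beta(2ks).
$$
The sets $A_c$ visited by any one block have total weight at most $D$.

If $D/n>2^{-16}$, then $\operatorname{Var}G\le n^2\lesssim Dn$ and we are done. Otherwise $\lambda\le1/4$ and $\lambda\le(D/n)^{1/8}\le(Ls/n)^{1/16}$. Since $Ls/n\le(s/n)^\varepsilon$,
$$
\lambda^{r-4}\le s/n\le1/L.\tag{3}
$$

We have $\sum_cw_c\pi(A_c)\le L$. So the indices with $2s\,\pi(A_c)>p$ have total weight at most $D/p$, and their part of $G$ has variance at most $D^2/p^2=Dn$. We discard them and keep the name $G$ for the rest. Each block now visits each $A_c$ with probability at most $p$.

**Step 2: Forgetting during an absence.** Fix $j\in[m+1]$ and $c$, and suppress both in the notation where possible. For $0\le t\le r$, let $a_t$ indicate that $Z_{j+t}$ visits $A_c$. Put $e_t=1-a_t$ and $e=e_0\cdots e_r$. Let $\widehat g$ be $g_c$ evaluated with blocks $j,\dots,j+r$ blanked. Then $eg_c=e\widehat g$.

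Let $\overline{\mathbb E}$ denote expectation with $Z_{<j}$ frozen and $Z_{\ge j}$ drawn from its unconditional law. Define the $\mathcal F_{j-1}$-measurable center
$$
\mu=\frac{\overline{\mathbb E}[e_2\cdots e_r\,\widehat g]}{\overline{\mathbb E}[e_2\cdots e_r]},
$$
with $\mu=\overline{\mathbb E}\widehat g$ if the denominator vanishes. For $0\le t\le r+1$, set
$$
u_t=e_t\cdots e_r\,(\widehat g-\mu),\qquad v_t=\overline{\mathbb E}u_t .
$$
Each $u_t$ takes values in $[-\mu,w-\mu]$ and depends only on $Z_{<j}$ and $Z_{\ge j+t}$. Also $v_2=0$ and $u_0=e(g_c-\mu)$.

**Lemma 3.** *For each $j\in[m]$ there is a random variable $\eta\ge0$, not depending on $c$, such that $\mathbb E\eta\lesssim r(L^{-1}+b)$ and*
$$
\mathbb E\Big|\sum_c\mathbb E[u_0^c\mid\mathcal F_j]\Big|\le4Db+2D\,\mathbb E\eta,\qquad
\big|\mathbb E[u_0^c\mid\mathcal F_{j-1}]\big|\le2w_c\,\mathbb E[\eta\mid\mathcal F_{j-1}].
$$

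*Proof.* We use an inclusion–exclusion expansion of the kind familiar from the study of rare, locally dependent events [12]. Iterating $u_t=u_{t+1}-a_tu_{t+1}$ gives
$$
u_t=\sum_{l=0}^{r-t}(-1)^l\,a_t\cdots a_{t+l-1}\,u_{t+l+1}+(-1)^{r-t+1}a_t\cdots a_r\,u_{r+1}.\tag{4}
$$
In each term of the sum, a whole block separates the factors $a$ from the factor $u$.

To bound a product of $l$ consecutive factors $a$, keep every other one and decouple these one at a time. Each decoupling multiplies the bound by $p$ and adds at most $b$. Thus
$$
\mathbb E[a_t\cdots a_{t+l-1}]\le p^{l/2}+2b.\tag{5}
$$
Apply $\overline{\mathbb E}$ to (4). Decoupling the factors $a$ from $u$ costs at most $wb$ per term. For $2\le t\le r$, this and (5) give
$$
|v_{t+1}|\le|v_t|+\sum_{l=1}^{r-t}p^{l/2}|v_{t+l+1}|+w\big(p^{(r-t+1)/2}+3rb\big).
$$
Let $\omega_t=\lambda^{r-t}+4^trb$ and $\vartheta=\max_{2\le t\le r+1}|v_t|/(w\omega_t)$. We have $4\omega_t\le\omega_{t+1}\le\omega_t/\lambda$ and $\sqrt p/\lambda=1/4$. The last bracket in the display is at most $\omega_{t+1}$. Dividing by $w\omega_{t+1}$ and using $v_2=0$ gives $\vartheta\le\vartheta/4+\vartheta/3+1$. Hence
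$$
|v_t|\le w\min\{1,3\omega_t\}\qquad(2\le t\le r+1).\tag{6}
$$

Next let $b_i=\mathrm{TV}(\mathrm{Law}(Z_{\ge i+2}\mid\mathcal F_i),\mathrm{Law}(Z_{\ge i+2}))$, so that $\mathbb Eb_i\le b$. Put $\bar a=1-e_0e_1$, so that $u_0=u_2-\bar au_2$. We expand $\bar au_2$ by (4) with $t=2$ and use three estimates:
$$
\begin{aligned}
\big|\mathbb E[u_{l+3}\mid\mathcal F_{j+l+1}]-v_{l+3}\big|&\le w\,b_{j+l+1},\\
\mathbb E[a_2\cdots a_{l+1}\mid\mathcal F_{j+1}]&\le p^{(l-1)_+/2}+2b+b_{j+1},\\
p^{(l-1)_+/2}\,\omega_{l+3}&\le\lambda^{r-4}+4^{5-l}rb .
\end{aligned}
$$
The first is the definition of $b_{j+l+1}$. The second follows by dropping $a_2$ and applying (5). The third uses $\sqrt p=\lambda/4\le1/16$.

Together with (6), these bound the conditional expectation of term $l$ given $\mathcal F_{j+1}$, in absolute value, by
$$
w\bar a\,\big(3\lambda^{r-4}+3\cdot4^{5-l}rb+2b+b_{j+1}+\mathbb E[b_{j+l+1}\mid\mathcal F_{j+1}]\big).
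$$
The last term of (4) is bounded using the second estimate with $l=r-1$. Summing over the terms gives
$$
\big|\mathbb E[\bar au_2\mid\mathcal F_{j+1}]\big|\le w\bar a\,\mathbb E[\eta\mid\mathcal F_{j+1}],\qquad
\eta=Cr(\lambda^{r-4}+b+b_{j+1})+\sum_{i=j-1}^{j+r}b_i.\tag{7}
$$
The bound on $\mathbb E\eta$ follows from (3). Since $\sum_cw_c\bar a^c\le2D$, the terms $\bar au_2$ contribute at most $2D\,\mathbb E\eta$ to the first inequality of the lemma.

The function $\Phi=\sum_cu_2^c$ does not depend on $Z_j$ or $Z_{j+1}$, and $\overline{\mathbb E}\Phi=0$. Changing a later block affects only those $c$ visited by its old or new value, so it changes $\Phi$ by at most $2D$. Lemma 2 gives $\mathbb E|\mathbb E[\Phi\mid\mathcal F_j]|\le4Db$. This proves the first inequality.

The second follows from (7) and $|\mathbb E[u_2\mid\mathcal F_{j-1}]|\le wb_{j-1}$. ∎

**Step 3: Choosing the centers.** For each $c$, let $q=\mathbb P(e=0\mid\mathcal F_{j-1})$ and $d=M^c_{j-1}-\mu$. Define
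$$
H_{j-1}=\sum_c(\mu_c+q_cd_c),\qquad j\in[m+1].
$$
The correction $qd$ is needed because a run of visits to $A_c$ may already be in progress. In that case $\mu$ can be far from $M^c_{j-1}$.

We have $H_m=G$, and
$$
\sum_cw_c(1-e^c)\le(r+1)D,\qquad\sum_cw_cq_c\le(r+1)D.\tag{8}
$$
Put $\widetilde H_{j-1}=\sum_c\overline{\mathbb E}\widehat g_c$. Since $|\mu-\overline{\mathbb E}\widehat g|\le w\,\mathbb P(e=0)$ and $|d|\le w$, (8) gives $|H_{j-1}-\widetilde H_{j-1}|\le2(r+1)D$.

Use one independent copy of the future to represent both $\widetilde H_{j-1}$ and $\widetilde H_j$. The two words being evaluated then differ only in blocks $j$ and $j+r+1$, so $|\widetilde H_j-\widetilde H_{j-1}|\le2D$. Lemma 1 therefore applies with $\Theta\lesssim rD$.

**Step 4: Splitting the increments.** Let $\Delta=M^c_{j+r}-M^c_{j-1}$. Because $e$ is $\mathcal F_{j+r}$-measurable,
$$
M^c_j-\mu=\mathbb E[(1-e)(\Delta+d)+u_0\mid\mathcal F_j].
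$$
Conditioning on $\mathcal F_{j-1}$ gives $(1-q)d=y+y'$, where
$$
y=\mathbb E[(1-e)\Delta\mid\mathcal F_{j-1}],\qquad y'=\mathbb E[u_0\mid\mathcal F_{j-1}].
$$
Put $\chi=(1-e-q)/(1-q)$. When $q=1$ the numerator vanishes almost surely, and we set $\chi=0$. Then $(1-e-q)d=\chi(y+y')$, so $M_j-H_{j-1}=S_j+R_j$ with
$$
S_j=\sum_c\mathbb E[(1-e)\Delta+\chi y\mid\mathcal F_j],\qquad R_j=\sum_c\mathbb E[u_0+\chi y'\mid\mathcal F_j].
$$
Since $e$ is an indicator and $\mathbb E[\Delta\mid\mathcal F_{j-1}]=0$,
$$
\mathbb E\big[|1-e-q|\,\big|\,\mathcal F_{j-1}\big]=2q(1-q),\qquad y^2\le q(1-q)\,\mathbb E[\Delta^2\mid\mathcal F_{j-1}].\tag{9}
$$
Cauchy–Schwarz and (8) give
$$
\Big(\sum_c(1-e)\Delta\Big)^2\le(r+1)D\sum_c\frac{\Delta^2}w,\qquad
\Big(\sum_c\chi y\Big)^2\le2(r+1)D\sum_{c:\,q<1}\frac{|1-e-q|\,y^2}{(1-q)^2w}.
$$
By (9), the last sum has expectation at most $2\sum_c\mathbb E\Delta^2/w$. Thus (2) yields
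$$
\sum_j\mathbb ES_j^2\lesssim r^2Dn .
$$
Also by (9), $\mathbb E[|\chi|\mid\mathcal F_{j-1}]\le2q$. Lemma 3 and (8) then yield
$$
\mathbb E|R_j|\le4Db+2D\,\mathbb E\eta+4(r+1)D\,\mathbb E\eta\lesssim r^2D(L^{-1}+b).
$$

**Completing the proof.** Lemma 1 and $mD^2\le4nL^2s$ give
$$
\operatorname{Var}G\lesssim r^2Dn+r^3mD^2(L^{-1}+b)\lesssim r^3n\,(Ls+L^2sb).
$$
Monotonicity of $\beta$ gives $sb\le\sum_{k\ge s}\beta(k)$, and $r\lesssim1/\varepsilon$. This proves (a). ∎

## 6 Discussion

Separating local from global sensitivity makes the analysis of the leave-a-window-out estimator sharp in the complexity of the functional, as well as in the sample size and the mixing time. The estimator itself needs no modification.

Three questions remain. First, we do not know whether the factor $\varepsilon^{-3}$ is needed outside the hidden Markov class. Second, the last two rows of Corollary 2 concern large $K$. The count surprise probability might admit a better rate under slow mixing than our general bound gives. Third, Corollary 3 requires a density condition and loses logarithmic factors, and we have not shown that it is optimal.

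## Appendix A Proofs

### A.1 Proof of Corollary 1

**Verification of Assumption 1.** Deleting a window changes $f(X_{n+1};\cdot)$ only if the window contains one of the first $\nu$ sample points within distance $\delta$ of $X_{n+1}$. Each index lies in at most $\tau$ windows. So we may take $r_f=\nu\tau/n$.

**Verification of Assumption 2.** For a cell $c$, let $A_c$ be its closed $\delta$-neighborhood, and put
$$
g_c(x)=\sum_{i:\,x_i\in c}f(x_i;\mathbf x_{\mathcal I_i}).
$$
This depends only on the trace on $A_c$, and $\sum_cg_c=n\widehat\theta$. All indices before $i$ belong to $\mathcal I_i$, and the cell has diameter at most $\delta$. Hence only the first $\nu$ visits to the cell can contribute. We may take $w_c=\nu$, $L=\kappa\nu$ and $B=\rho=0$.

Finally, $\beta(\tau)\le\Lambda_0/\tau$. With the stated $\tau$, the squared bias is $O(\nu\Lambda_0/n)$, and Theorem 1 gives the result. ∎

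**The claims about $\mathbb R^d$.** Take the Voronoi partition of a maximal set with pairwise distances greater than $\delta/2$. Its cells have diameter at most $\delta$. A cell within $\delta$ of $z$ has its center within $3\delta/2$ of $z$. Comparing the volumes of balls of radii $\delta/4$ and $7\delta/4$ gives $\kappa\le7^d$.

For Euclidean stars, take a maximal subset of the sphere of radius $\delta$ with pairwise distances greater than $\delta$. The caps of angular radius $60^\circ$ around its points cover the sphere. Each has normalized measure at most $e^{-d/8}$, by the standard cap bound. So there are at least $e^{d/8}$ points, which serve as spokes for the center. Distant translates give the other stars.

### A.2 Proof of Proposition 1

The hubs and spokes adapt Maurer's example [7] for independent data. We let the hubs arrive in bursts and tune their counts to the threshold $\zeta$.

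**Step 1: An on–off process.** Let $s=\max\{1,\lfloor T/2\rfloor\}$. Mark each integer time independently with probability $1/s$, and give each mark an independent Bernoulli$(q)$ bit. Let $W_t$ be the bit of the last mark at or before $t$. For class (ii), set $W_t=0$ instead if $(t-s,t]$ contains no mark.

In both versions, $u=\mathbb EW_t$ equals $q$ times a fixed factor in $[1/2,1]$. Splitting on whether $(0,k]$ contains a mark gives $\operatorname{Cov}(W_0,W_k)\le u(1-1/s)^k$. Hence
$$
\operatorname{Var}\sum_{t\le n}W_t\le2snu.\tag{10}
$$

Given $W$, draw the $X_t$ independently. If $W_t=1$, then $X_t$ is uniform on $H$ fixed hubs, where $H$ is chosen below. If $W_t=0$, there are two cases.

- *Case A: $K\ge4\cdot10^4$.* Here $X_t$ is uniform on the $KH$ spokes of those hubs. Put $\alpha=1/K$ and $\bar u=10^4/K$. Let $x_*$ be one of these spokes.
- *Case B: $K<4\cdot10^4$.* Here $X_t$ is uniform on $100n$ other hubs. Put $\alpha=0$ and $\bar u=1/4$. Let $x_*$ be one of the $H$ hubs.

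In both cases $\bar u\le1/4$ and $\bar u\asymp1/(K+1)$. We use only $0<u\le\bar u$.

In the first version, $X_t$ determines $W_t$. So $X$ is a finite Markov chain with positive transition probabilities. It is at stationarity from the first new mark on, and $(1-1/s)^T\le1/4$. It therefore belongs to class (i).

The second version is $s$-dependent. Redraw all marks and bits up to time $t$. The future changes only if one of the two draws has a mark with bit $1$ in $(t-s,t]$. Thus $\beta(1)\le2q\le4\bar u$, and the process belongs to class (ii).

**Step 2: Two parameters with separated functionals.** Let $N$ count the sample points within distance $\delta$ of $x_*$. Given $W$, it is a sum of independent Bernoulli variables with means $(\alpha+(1-\alpha)W_t)/H$. By (10),
$$
\mathbb EN=\frac nH\big(\alpha+(1-\alpha)u\big),\qquad\operatorname{Var}N\le\Big(1+\frac{2s}H\Big)\mathbb EN .
$$
Put
$$
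h=40/\sqrt\nu,\qquad m_0=\frac{\nu}{1+h},\qquad m_1=\nu(1+h),\qquad H=\lfloor n\bar u/m_1\rfloor .
$$
If $c_0$ is small enough, then $H\ge2s$ and $Hm_1/n\in[\bar u/2,\bar u]$. Define $u_0$ and $u_1$ by $\mathbb EN=m_0$ and $\mathbb EN=m_1$. Since $m_1/m_0\le41^2$ and $\alpha\le10^{-4}\bar u$,
$$
10^{-4}\bar u\le u_0<u_1\le\bar u,\qquad u_1-u_0\lesssim\bar u/\sqrt\nu.\tag{11}
$$
By Chebyshev's inequality, both $\mathbb P_{u_0}(N>\zeta)$ and $\mathbb P_{u_1}(N\le\zeta)$ are at most $2(1+h)/(\nu h^2)\le0.052$.

In Case A, symmetry of the spokes gives $|\theta(u)-\mathbb P_u(N\le\zeta)|\le u\le1/4$.

In Case B, each of the $100n$ other hubs appears in the sample with probability at most $0.01$. So
$$
0\le1-\theta(u)-\mathbb P_u(W_{n+1}=1,\,N>\zeta)\le0.01 .
$$
Since $u_1\ge1/8$ in this case, $1-\theta(u_0)\le0.062$ and $1-\theta(u_1)\ge0.073$.

In both cases $\theta(u_0)-\theta(u_1)\ge0.01$.

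**Step 3: Applying Le Cam's method.** Divide $[u_0,u_1]$ into $J$ equal steps. Some adjacent pair $u,u'$ has $|\theta(u)-\theta(u')|\ge0.01/J$. Let $q,q'$ be the corresponding bit probabilities.

Reveal the marks, whose law does not depend on $q$. The sample then depends on $q$ only through the bits of the marks in $[1,n]$ and of the last earlier mark. The expected number of these bits is $1+n/s$. By data processing and (11), the Kullback–Leibler divergence between the two sample laws is at most
$$
\Big(1+\frac ns\Big)\frac{(q-q')^2}{q'(1-q')}\lesssim\frac{n\bar u}{s\nu J^2}.
$$
Take $J=\lceil C_2\sqrt{n\bar u/(s\nu)}\,\rceil$ with $C_2$ large. Pinsker's inequality then bounds the total variation distance by $1/2$. Since $n\bar u\ge s\nu$, Le Cam's two-point bound gives a risk of at least
$$
\frac1{16}\Big(\frac{0.01}J\Big)^2\gtrsim\frac{s\nu}{n\bar u}\asymp\frac{LT}n .\qquad∎
$$

### A.3 Proof of Corollary 2

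In every row, $1+\sum_k\beta(k)\lesssim T$. In the last three rows, the listed $s$ satisfies $L\sum_{k\ge s}\beta(k)\lesssim s$. Here the constants may depend on $a$. The upper bounds follow from Corollary 1, or from $\mathrm{MSE}\le1$ if $\nu\Lambda_0>n$.

The first two lower bounds are Proposition 1. For the last two, we may assume $C_1\ge1$ and apply Proposition 1(ii) with $T$ replaced by
$$
T'=\lfloor T\log(L/C_1)\rfloor\qquad\text{or}\qquad T'=\lfloor T(L/C_1)^{1/a}\rfloor,
$$
respectively. The processes in that class have $\beta(k)\le C_1/L$ for $k<T'$ and $\beta(k)=0$ afterwards. They therefore satisfy the required mixing bound. For large $K$ we have $1\le T'\le s$ and $T'\asymp s$, so the risk is $\gtrsim Ls/n$. ∎

### A.4 Proof of Corollary 3

**Verification of Assumption 1.** The prediction at $X_{n+1}$ changes only if one of its $k$ nearest neighbors is deleted. So we may take $r_f=k\tau/n$.

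**Verification of Assumption 2.** Put $k'=k+\tau\log n$. If $k'$ exceeds a small constant multiple of $n$, use the single set $A=\mathcal X$ with weight $n$.

Otherwise, partition $[0,1]^d$ into congruent cubes whose masses satisfy $48k'\le n\pi_c\lesssim k'$. Split $[n]$ into $\tau$ progressions of step $\tau$. The law of the observations on a progression of length $N$ is within $N\beta(\tau)$ of the product law in total variation. Each progression has at least $24\log n$ expected points in each cube. Chernoff's inequality and a union bound show that, with probability $1-O(1/n)$, every cube contains between $n\pi_c/2$ and $2n\pi_c$ sample points. Call this event $E$.

Let $A_c$ consist of the points whose covariate is within one cube diameter of cube $c$. Put $w_c=2n\pi_c$ and
$$
g_c(x)=\min\Big\{w_c,\ \sum_{i:\,x_i\text{ in cube }c}f\big(x_i;\{x_j:j\in\mathcal I_i,\ x_j\in A_c\}\big)\Big\}.
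$$
Each $g_c$ depends only on the trace on $A_c$, and $\sum_cg_c\le n$. The number of sets $A_c$ containing a given point is bounded in terms of $d$, so $L\lesssim k'$.

On $E$, every cube retains at least $k$ points after any window is deleted. The $k$ nearest retained neighbors of a point in cube $c$ then lie in $A_c$, and the truncation at $w_c$ has no effect. Hence $\sum_cg_c=n\widehat\theta$ on $E$. Assumption 2 holds with $B=0$ and $\rho\lesssim1/n$, and Theorem 1 gives the result. ∎
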